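# The Count-Min Sketch Posterior for a Batch of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Mitzenmacher and Adams proposed a posterior distribution for the count of one token, given its counters in a count-min sketch, under a Dirichlet process prior. Sketches are often queried in bulk, and colliding queries then carry information about each other. We determine the asymptotic posterior given the entire sketch and a batch containing any constant number of distinct tokens per counter. The prior may be a Dirichlet or a Pitman–Yor process, and no independence between rows is assumed. For wide sketches of long streams, a bounded number of rounds of belief propagation computes the posterior of every queried token to any prescribed accuracy in expected total variation. The same holds for the joint posterior of any fixed number of tokens. There is no threshold in the number of queries per counter. The resulting estimates can be more accurate, by a factor exponential in the number of hash functions, than every estimate that reads only the query's own counters.

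## 1 Introduction

The count-min (CM) sketch [4] summarizes a stream in $N$ rows of $J$ counters, and estimates the count of a token from the $N$ counters to which it hashes. Queries seldom come alone. Scoring a test corpus, for example, requires a count for every word in it. In the text experiment of Cai, Mitzenmacher and Adams [3], about 54,000 distinct tokens are looked up in rows of at most 12,000 counters.

The main theorem of [3] answers each query separately, by multiplying $N$ single-row posteriors under a Dirichlet process (DP) prior. Dolera, Favaro and Peluchetti [6] restored a prior factor missing from that product, extended it to the Pitman–Yor process, and discussed range queries. Beraha, Favaro and Sesia [1] found the exact posterior given a whole sketch with one row. In [2] they pointed out that different rows are dependent, so the products are not exact, and they proposed rules for pooling rows. These works do not give the posterior for several rows and a large batch of queries.

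Outside Bayesian nonparametrics, joint decoding is known to help. It has been done by least squares [8], message passing [9], peeling [17], and regression with an estimated error distribution [19]. These methods do not compute a joint posterior. For general sparse observation systems, Montanari [12] showed that posterior marginals approximately satisfy the belief propagation equations. Those equations may have several solutions, however, and iterating them need not find the right one.

Here we prove that for the CM sketch the iteration does find the posterior. The result conditions on the exact integer counters and accounts for the dependence between rows. It holds for each queried token, whether a singleton or a heavy hitter. It also covers Pitman–Yor priors and sums of finitely many counts, in line with two directions proposed in [3]. It is an asymptotic result: $N$ is fixed, $J$ is large, and the stream is much longer than the batch but polynomial in $J$.

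Section 2 reviews the sketch. Section 3 describes the prior, states the main theorem, and examines the resulting point estimates. The longer proofs are in the appendices.

## 2 The Count-Min Sketch

Let $h_1,\dots,h_N:\mathcal V\to[J]$ be independent, truly random hash functions, so that distinct tokens receive independent uniform values. For a stream $x_1,\dots,x_M$, the counter $a=(n,j)$ holds $c_a=\#\{m:h_n(x_m)=j\}$. We write $C=(c_a)$ for the array. Under a DP with concentration $\alpha$, Theorem 2 of [3] gives a query with counters $c_1,\dots,c_N$ the count $k$ with probability proportional to

$$\prod_{n=1}^N\frac{\Gamma(c_n-k+\alpha/J)}{\Gamma(c_n-k+1)},\qquad 0\le k\le\min_n c_n.\tag{1}$$

Now let $y_1,\dots,y_Q$ be a batch of queries. Number its distinct tokens $1,\dots,K$ in order of appearance. Token $i$ occurs $q_i$ times in the batch (its *multiplicity*) and $\eta_i$ times in the stream. The *query graph* $\mathcal G$ joins each queried token to its $N$ counters. Writing $\partial v$ for the neighbors of a vertex $v$, we have

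$$c_a=z_a+\sum_{i\in\partial a}\eta_i,\tag{2}$$

where $z_a$ is the contribution of the tokens that were not queried, which we call *hidden*. We abbreviate (2) as $C=BU$, where $U=(\eta,z)$ has one coordinate for each vertex. Let $C_v^t$ list the counters within graph distance $2t+1$ of $v$.

## 3 Bayesian Estimates for a Batch of Queries

We write $\mathcal L$ for a law, $\|\cdot\|$ for total variation distance, $H$ for entropy and $I$ for mutual information. Unless stated otherwise, we condition on the multiplicities. Laws and entropies are also conditional on $\mathcal G$, and expectations and entropies are then averaged over $\mathcal G$.

### 3.1 The Pitman–Yor Process

The stream and the queries are i.i.d. from a random measure $P\sim\mathrm{PY}(\sigma,\alpha)$ with a continuous base measure, discount $\sigma\in[0,1)$ and concentration $\alpha>-\sigma$. The DP is the case $\sigma=0$. Put

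$$\theta=\frac{\alpha+\sigma K}{J},\qquad s=\frac{M}{\alpha+Q}.$$

Given the batch, the masses of the queried tokens and the remaining mass are $\mathrm{Dirichlet}(q_1-\sigma,\dots,q_K-\sigma,\theta J)$. The normalized remainder is an independent $\mathrm{PY}(\sigma,\theta J)$ process [14, Corollary 20]. Before the sketch is read, $\eta_i$ therefore has the beta-binomial law

$$f_i=\mathrm{BetaBin}(M;\ q_i-\sigma,\ \alpha+Q-q_i+\sigma).$$

We compare the true model with a *product model*. Let $\nu(dw)=w^{-1-\sigma}e^{-w}dw/\Gamma(1-\sigma)$, and let $Z_\theta$ be the sum of the points of a Poisson process with intensity $\theta\nu$. Take independent weights $W_i\sim\mathrm{Gamma}(q_i-\sigma)$ for tokens and $W_a\sim Z_\theta$ for counters. Given the weights, draw independent counts $U_v^0\sim\mathrm{Poisson}(sW_v)$.

Let $g$ be the law of $U_a^0$ for a counter $a$. Its generating function is

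$$\sum_k g(k)u^k=\exp\Big(-\frac\theta\sigma\big[(1+s-su)^\sigma-1\big]\Big).$$

For $\sigma=0$ this is read as $(1+s-su)^{-\theta}$, a negative binomial.

Fix a constant $\kappa\ge1$, which may be arbitrarily large. We call an instance *regular* if

$$K\ge J/\kappa,\qquad \sum_i\log^2(1+q_i)\le\kappa J,\qquad 1/\kappa\le\theta\le\kappa,\qquad \alpha+Q\le M\le J^\kappa .\tag{3}$$

In particular $K=\Theta(J)$. For large $\kappa$, the first three conditions hold with probability arbitrarily close to one in two natural settings.

- **Any $\sigma$, with $\alpha$ and $Q$ proportional to $J$.** Each query is new with conditional probability at least $\alpha/(\alpha+Q)$, and $\log^2(1+q)\le q$.
- **Fixed $\sigma>0$ and $\alpha$, with $Q=\lceil J^{1/\sigma}\rceil$.** Here $K/Q^\sigma$ converges almost surely to a positive limit [15, Theorem 3.8]. The expected number of tokens of multiplicity $q$ is $\binom Qq \mathrm B(q-\sigma,Q-q+\alpha+\sigma)/\mathrm B(1-\sigma,\alpha+\sigma)$, which is $O(Jq^{-1-\sigma})$ for $q\le Q/2$. At most one token has larger multiplicity.

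Implied constants may depend on $N,\sigma,\kappa$ and on the depth $t$ when it appears. The letter $b$ denotes a small positive constant that may change from line to line.

### 3.2 Bayesian Batch Query: a Distribution Over the Counts

Every row sees the same hidden tokens, so the coordinates of $U$ are dependent. The first step shows that changing a few coordinates removes this dependence.

**Proposition 1.** *Consider a regular instance, and let $S$ be a function of $U$ with $H(S)=O(\log J)$. There is a coupling of $U$ and $U^0$, independent of $\mathcal G$, in which $U^0$ is independent of $S$ and the probabilities $p_v=\Pr(U_v\ne U_v^0)$ satisfy $\sum_vp_v=O(J^{1-b})$.*

The proof is in Appendix A. It suggests applying belief propagation [13] to (2). Starting from $m^0_{i\to a}=f_i$, define

$$m^t_{a\to i}(k)=\Big(g*\mathop{\ast}_{j\in\partial a\setminus i}m^t_{j\to a}\Big)(c_a-k),\qquad m^{t+1}_{i\to a}(k)\propto f_i(k)\prod_{a'\in\partial i\setminus a}m^t_{a'\to i}(k),$$

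where $*$ is convolution. The answer for token $i$ at depth $t$ is

$$\hat p_i^{\,t}(k)\propto f_i(k)\prod_{a\in\partial i}m^t_{a\to i}(k).\tag{4}$$

We use two elementary facts about total variation.

- **(T1)** If $\mathcal F\subseteq\mathcal F'$ and the random law $\Phi$ is $\mathcal F$-measurable, then $\mathbb E\|\mathcal L(X\mid\mathcal F)-\Phi\|\le\mathbb E\|\mathcal L(X\mid\mathcal F')-\Phi\|$.
- **(T2)** If two laws of $(X,Y)$ are at distance $\epsilon$, their conditional laws of $X$ given $Y$ are at mean distance at most $2\epsilon$.

**Lemma 1.** *For a regular instance, fixed $t$ and any token $i$, we have $\mathbb E\|\mathcal L(\eta_i\mid C_i^t)-\hat p_i^{\,t}\|=O(J^{-b})$.*

*Proof.* The graph has $O(J)$ vertices, and any $d$ specified edges are present with probability at most $J^{-d}$. By counting paths, the ball of radius $2t+2$ around a given vertex contains a given other vertex with probability $O(1/J)$. It fails to be a tree with probability $O(1/J)$.

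Apply Proposition 1 with $S=\eta_i$. The sum of $p_v$ over the other vertices of the ball around $i$ has mean $O(J^{-b})$. Also $\|f_j-\mathcal L(U_j^0)\|\le p_j$. So the law of $U$ on the ball is at mean distance $O(J^{-b})$ from the law with independent coordinates distributed as $f_j$ and $g$. Under that law, on a tree, (4) is the posterior given $C_i^t$, by summing out variables from the leaves. Now use (T2). $\square$

The main step is to show that distant counters, and the counts of a few other tokens, add almost nothing.

**Proposition 2.** *For every $r$ and $\epsilon>0$ there is $t_0$ with the following property. In every regular instance with $t,J,s\ge t_0$, for every token $i$ and every set $F$ of fewer than $r$ other tokens,*

$$\mathbb E\|\mathcal L(\eta_i\mid C,\eta_F)-\mathcal L(\eta_i\mid C_i^t)\|\le\epsilon .$$

The proof occupies Appendices B and C. Together these results give the posterior.

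**Theorem 1.** *Fix $N,r\ge1$, $\sigma\in[0,1)$, $\kappa\ge1$ and $\epsilon>0$. There is $t_0$ such that for each $t\ge t_0$ there is $J_0$ with the following property. In every regular instance with $J,s\ge J_0$, for all distinct queried tokens $i_1,\dots,i_r$,*

$$\mathbb E\,\Big\|\mathcal L(\eta_{i_1},\dots,\eta_{i_r}\mid C,\mathcal G)-\hat p^{\,t}_{i_1}\otimes\cdots\otimes\hat p^{\,t}_{i_r}\Big\|\le\epsilon .$$

*Proof.* Replace one factor at a time. The left side is at most

$$\sum_{l=1}^r\mathbb E\|\mathcal L(\eta_{i_l}\mid C,\eta_{i_1},\dots,\eta_{i_{l-1}})-\hat p_{i_l}^{\,t}\|.$$

Apply Proposition 2 with $\epsilon/(2r)$, and then Lemma 1. $\square$

For the DP the conclusion extends to small batches, including the single query of [3].

**Corollary 1.** *Let $\sigma=0$ and $\alpha=\theta J$ with $\theta>0$ fixed. Let $M/J\to\infty$ with $M\le J^\kappa$. For every $\lambda>0$, averaging also over the batch,*

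$$\lim_{t\to\infty}\ \limsup_{J\to\infty}\ \max_{1\le Q\le\lambda J}\ \mathbb E\|\mathcal L(\eta_1\mid C,\mathcal G)-\hat p_1^{\,t}\|=0 .$$

If token $i$ shares no counter with another queried token, (4) reduces to

$$\hat p_i^{\,t}(k)\propto f_i(k)\prod_{a\in\partial i}g(c_a-k).\tag{5}$$

For $\sigma=0$ and $Q=1$, this is (1) multiplied by $f_1(k)(1+1/s)^{Nk}$. For $k$ of order $s$, that factor is asymptotically proportional to $e^{(N-1)k/s}$, which agrees with the correction in [6].

### 3.3 Point Estimates

By Theorem 1, minimizing a bounded loss under $\hat p_i^{\,t}$ attains the Bayes risk in the limit. The next result shows that looking beyond a token's own counters is necessary.

**Proposition 3.** *In the setting of Corollary 1, let $\Lambda=e^{(N-2)/\theta}$ and $Q=\lfloor(\Lambda-1)\alpha\rfloor$. If $N$, then $t$, then $J$ are sufficiently large, the following hold.*

1. *The center of a most probable interval of length $10\sqrt\theta\,s$ under $\hat p_1^{\,t}$ is within $5\sqrt\theta\,s$ of $\eta_1$ with probability at least $0.9$.*
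2. *Every estimator that uses only the batch, its hash values and the $N$ counters of token 1 has error at least $\sqrt\Lambda\,N^{-2-1/\theta}s$ with probability at least $0.4$.*

The ratio of the two errors is $e^{N/(2\theta)}/N^{O(1)}$. Part 2 applies to the CM estimate and to all estimates derived from (1) or its corrected form. Corollary 1 and Proposition 3 are proved in Appendix D.

### 3.4 Discussion

**Why nearby counters suffice.** Each weight is *self-decomposable* [18, Section 15]: for $0<\rho<1$ it can be written as $\rho W'+R$, with $W'$ a copy of $W$ independent of $R$. Revealing all the remainders $R$ leaves the same problem shrunk by the factor $\rho$. So the sketch holds about $NJ\log(1/\rho)$ nats of information about the remainders. As $\rho\to1$, nearby counters already supply this amount to first order. Comparing local and optimal decoders through a conservation law is an idea from the area theorems of coding theory [11].

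**Computation.** Messages at counter $a$ are needed only on $\{0,\dots,c_a\}$. With fast convolution and prefix and suffix products, one round takes $O(\sum_a|\partial a|(c_a+1)\log M)$ arithmetic operations. With high probability this is $O(M\log^2M)$ for the whole batch. The sketch and its updates are unchanged.

**Range queries.** By Theorem 1, the posterior of $\eta_{i_1}+\dots+\eta_{i_r}$ is approximated, with the same error, by the convolution of the $r$ answers.

## 4 Conclusions and Future Work

For a batch of queries, the posterior of a count is obtained by iterating a corrected form of the product in [3], and the number of rounds does not grow with the sketch. The proof gives no explicit bound on that number. It also assumes known prior parameters and truly random hashing. Explicit rates, short streams with $s=O(1)$, growing $N$, and conservative updates are not treated here.

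## A Decoupling the rows

We first record two continuity facts. For $\sigma>0$, the characteristic function of $Z_\theta$ is $\exp(-\theta[(1-\mathrm i x)^\sigma-1]/\sigma)$, which decays at least like $e^{-b|x|^\sigma}$. For $\theta$ in a compact subset of $(0,\infty)$, the densities are therefore uniformly bounded. They are also Lipschitz in $\theta$, in both $L^2$ and $L^\infty$. Since $\mathbb EZ_\theta=\theta$, Cauchy–Schwarz and Markov's inequality give

$$\|\mathcal L(Z_\theta)-\mathcal L(Z_\vartheta)\|=O(|\theta-\vartheta|^{2/3}).\tag{A.1}$$

The second moments are bounded as well, so the differential entropy $\mathsf h(Z_\theta)$ is finite and continuous in $\theta$. This last fact also holds for $\sigma=0$, where $Z_\theta\sim\mathrm{Gamma}(\theta)$.

For $k\ge1$ put

$$\lambda_k=\int e^{-sw}\frac{(sw)^k}{k!}\,\nu(dw)=\frac{(1+s)^\sigma\,\Gamma(k-\sigma)}{k!\,\Gamma(1-\sigma)}\Big(\frac s{1+s}\Big)^k .$$

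Then $\sum_kk\lambda_k=s$, and $\lambda_k\ge b/k$ for $k\le s$.

**Lemma A.1.** *Let $\sqrt J\le m\le J$, $1\le s\le J^\kappa$ and $\vartheta\in[1/(2\kappa),2\kappa]$. Let $\Pi$ be a Poisson process on the positive integers with intensities $m\vartheta\lambda_k$. Color its points independently and uniformly with $m$ colors, and let $X_j$ be the sum of the points of color $j$. Then $\mathbb E\|\mathcal L(X_1\mid\Pi)-\mathcal L(X_1)\|=O(J^{-b})$.*

*Proof.* Let $L=\lceil s/\sqrt m\rceil$, and let $\xi$ be independent and uniform on $\{0,\dots,L-1\}$. The $X_j$ are i.i.d., and by symmetry $\mathbb E[\phi(X_1)\mid\Pi]=\mathbb E[m^{-1}\sum_j\phi(X_j)\mid\Pi]$. This variable therefore has variance at most $\operatorname{Var}\phi(X_1)/m$, as in [5]. Taking $\phi(y)=\Pr(y+\xi=x)$ and summing over $x$ gives

$$\sum_x\operatorname{Var}\Pr(X_1+\xi=x\mid\Pi)\le\frac1{mL}\le\frac1{s\sqrt m}.$$

Use Cauchy–Schwarz for $x\le sm^{1/4}$ and Markov's inequality for larger $x$. This proves the claim for $X_1+\xi$, with error $O(m^{-1/8})$.

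It remains to show that $\mathbb E\|\mathcal L(X_1+u\mid\Pi)-\mathcal L(X_1\mid\Pi)\|=O(J^{-b})$ for $0\le u<L$. The unconditional version then follows by convexity. We may assume $s>\sqrt m$, since otherwise $u=0$.

There are $\Theta(\log m)$ dyadic blocks $(2^j,2^{j+1}]$ inside $[sm^{-1/4},s]$. Since $\lambda_k\ge b/k$, we can mark points independently so that the marked points in each block have uniform intensity of total mass $bm$. Call a block *useful* if exactly one of its marked points has color 1. Blocks are useful independently, with probability $be^{-b}$ each. Let $d=\lceil4\kappa\rceil+1$. Except with probability $O(J^{-b})$, there are at least $d$ useful blocks and every block has at least $\sqrt m$ marked points.

Take the first $d$ useful blocks and list their marked points in random order. Condition on everything except the positions $w_{j,l}$ of these points and the index $l_j$ of the point of color 1 in each block. These variables are independent and uniform. Moreover, $X_1$ equals a constant plus $X=\sum_{j\le d}w_{j,l_j}$.

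We now use a collision argument of the kind in [7]. Let $X'$ use the same $w$ and independent indices $l_j'$. If all the indices differ, $X$ and $X'$ are independent. If at least one differs, $X=X'$ has probability at most $m^{1/4}/s$. Hence

$$\sum_x\operatorname{Var}\Pr(X=x\mid w)\le\frac d{\sqrt m}\cdot\frac{m^{1/4}}s+m^{-d/2}=O\Big(\frac{1}{sm^{1/4}}\Big),$$

where we used $s\le m^{2\kappa}$. Since $X\le ds$, Cauchy–Schwarz gives $\mathbb E\|\mathcal L(X\mid w)-\mathcal L(X)\|=O(m^{-1/8})$. Also $\|\mathcal L(X+u)-\mathcal L(X)\|\le um^{1/4}/s\le m^{-1/4}$. The conditioning and $w$ together determine $\Pi$, so convexity finishes the proof. $\square$

**Proof of Proposition 1.** *Step 1: a Poisson representation.* Let $\tau=\theta J$ if $\sigma=0$. Otherwise let $\tau/\sigma\sim\mathrm{Gamma}(\theta J/\sigma)$. The points of a Poisson process with intensity $\tau\nu$ have a $\mathrm{Gamma}(\theta J)$ sum. This sum is independent of the normalized points, which are the weights of a $\mathrm{PY}(\sigma,\theta J)$ process. For $\sigma>0$ this is [16, Proposition 21], and for $\sigma=0$ it is the gamma representation of the DP.

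Give the hidden tokens these points as weights, and give the queried tokens independent $\mathrm{Gamma}(q_i-\sigma)$ weights. Let a token of weight $w$ occur $\mathrm{Poisson}(sw)$ times. Call the resulting law $\Pr^*$. By Section 3.1, conditioning $\Pr^*$ on the total count $T=M$ gives the true model.

The total $T$ is negative binomial with shape $\alpha+Q$ and mean $M$. Stirling's formula gives

$${\Pr}^*(T=M)\ge\frac b{s\sqrt{\alpha+Q}}\ge\frac bM.$$

A gamma density of shape $\gamma\ge1$ is at most $\gamma^{-1/2}$. Hence $\max_x\Pr^*(\sum_i\eta_i=x)\le1/(s\sqrt{Q-\sigma K})$. By (3), $\alpha+Q=O(Q-\sigma K)$. So the true law of $\tau$ and the hidden tokens has a bounded density with respect to $\Pr^*$, and this density depends only on the total hidden count.

*Step 2: one coordinate at a time.* Order the coordinates of $U$ with $z$ first, row by row. We claim that

$$\sum_v\mathbb E\|\mathcal L(U_v\mid U_{<v})-\mathcal L(U_v^0)\|=O(J^{1-b}).\tag{A.2}$$

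For $v=(n,j)$, condition on $\tau$, the hidden counts, their hash values in earlier rows, and the contents of the first $j-1$ buckets of row $n$. By (T1), this can only increase the term.

Under $\Pr^*$, given $\tau$, the positive counts not yet placed in row $n$ form the process of Lemma A.1, with $m=J-j+1$ and $\vartheta=\tau/J$. The conditional law of $z_v$ is $\mathcal L(X_1\mid\Pi)$. Since $\operatorname{Var}(\tau/J)=O(1/J)$, Lemma A.1 and (A.1) bound its mean distance from $g$ by $O(J^{-b})$ when $m\ge\sqrt J$. By Step 1, the true model has the same conditional law, and the mean grows by at most a constant factor. Only $O(\sqrt J)$ counters have $m<\sqrt J$.

Under $\Pr^*$, the $\eta_i$ have the laws $\mathcal L(U_i^0)$ and are independent of each other and of $z$. By the chain rule, the mean relative entropies corresponding to the token terms of (A.2) sum to at most $-\log\Pr^*(T=M)=O(\log J)$. Pinsker's inequality bounds the sum of these terms by $O(\sqrt{J\log J})$. This proves (A.2).

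*Step 3: the coupling.* Conditioning also on $S$ adds at most $O(\sqrt{JH(S)})$ to (A.2), again by the chain rule and Pinsker's inequality. Following Marton [10], couple $U_v$ maximally with $U_v^0$ given $(U_{<v},S)$, one coordinate at a time. Each $U_v^0$ then has its prescribed law given $S$ and the past. Finally, $U$ is independent of $\mathcal G$, and the construction does not use $\mathcal G$. $\square$

## B Information in the whole sketch and in nearby counters

In Appendices B and C we consider a sequence of regular instances with $J,s\to\infty$ and $\theta\to\theta_\infty$. Terms $o(\cdot)$ refer to this sequence, with all other parameters fixed.

Let $S$ be any discrete variable with $H(S)=O(\log J)$ such that $(U,S)$ is independent of $\mathcal G$. Write $\mathcal O=(C,S)$. We use a coupling from Proposition 1, but do not need $U^0$ to be independent of $S$.

Put $\bar q_a=\sum_{i\in\partial a}q_i$ and $\mathcal A_D=\{a:\bar q_a\le D\}$. Since $\log(1+\bar q_a)\le\sum_{i\in\partial a}\log(1+q_i)$, condition (3) gives

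$$\mathbb E\log^2(1+\bar q_a)=O(1).\tag{B.1}$$

By (3) and the path count in Lemma 1, the ball of any fixed radius around a uniform vertex, labelled with its multiplicities, is tight. That is, finitely many labelled balls carry all but an arbitrarily small probability.

An integer variable $\Delta$ with $p=\Pr(\Delta\ne0)$ satisfies

$$H(\Delta)\le p\log(2e^2\,\mathbb E|\Delta|/p^2),\tag{B.2}$$

because geometric laws maximize entropy for a given mean. For integer vectors, $|H(X)-H(X')|\le\sum_lH(X_l-X_l')$. These bounds give the following *transfer rule*. Suppose two integer vectors have $O(J)$ coordinates of mean size $J^{O(1)}$, and differ in $O(J^{1-b})$ coordinates on average. Then their entropies differ by $o(J)$, and so do the sums of their coordinate entropies.

**Lemma B.1.** *Fix $D$. There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds. If $v$ is a counter or a token of multiplicity at most $D$, then*

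$$H(U_v^0+\xi)\le H(U_v^0)+\omega(\delta)+o(1),$$

*uniformly over integer variables $\xi$ with $|\xi|\le\delta s$. The variable $\xi$ may depend on $U_v^0$.*

*Proof.* The functions $w\mapsto se^{-sw}(sw)^k/k!$ are probability densities, and their sum over $k$ is $s$. Jensen's inequality for $x\log x$ therefore gives $H(U_v^0)\ge\mathsf h(W_v)+\log s$.

Let $u$ be independent and uniform on $[0,1]$. The variable $(U_v^0+\xi+u)/s$ has differential entropy $H(U_v^0+\xi)-\log s$ and bounded second moment. Along any subsequence with $\delta\to0$ and $v$ of a fixed type, it converges weakly to the limit of $W_v$.

Differential entropy is upper semicontinuous under such convergence. Indeed, it equals $\mathbb E|\cdot|+\log2$ minus the relative entropy with respect to the Laplace law. The continuity of $\mathsf h(Z_\theta)$ completes the proof. $\square$

Fix $\beta\in(0,1/2)$ and put $\rho=1-\beta$. Each $W_v$ has Lévy density $k(w)/w$ with $k$ decreasing. Thus $W_v=\rho W_v'+R_v$, where $W_v'$ is a copy of $W_v$ and $R_v$ is independent with Lévy density $(k(w)-k(w/\rho))/w$. Correspondingly,

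$$U_v^0=U_v'+V_v^0,\qquad U_v'\sim\mathrm{Poisson}(\rho sW_v'),\qquad V_v^0\sim\mathrm{Poisson}(sR_v).$$

In the true model, attach variables $(W_v,R_v,V_v)$ to each $U_v$ with fresh randomness, using their conditional law given the count in the product model. Couple the attached variables so that they agree whenever $U_v=U_v^0$. By construction, $R_v$ is conditionally independent of $\mathcal O$ given $V_v$, and also given $W_v$.

**Lemma B.2.** $\sum_vI(V_v;\mathcal O)\le NJ\log(1/\rho)+o(J)$.

*Proof.* By subadditivity, the sum is at most

$$\sum_vH(V_v)-H(V\mid\mathcal O)\le\sum_vH(V_v)-H(V,C)+H(C)+H(S).$$

Put $C^0=BU^0$ and $C'=BU'$. In the product model, $H(V^0,C^0)=\sum_vH(V_v^0)+H(C')$. By the transfer rule, the bound equals $H(C^0)-H(C')+o(J)$.

The array $C'$ is a product-model sketch with $\rho s$ in place of $s$. Fix $\delta>0$, and let $L=\lfloor\delta s\rfloor$ and $L'=\lfloor\delta\rho s\rfloor$. Then

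$$H(C^0)\le H(\lfloor C^0/L\rfloor)+NJ\log L .$$

Given the token counts, the coordinates of $C'$ are independent translates of the $U_a'$. Resampling one of them uniformly within its cell of length $L'$ moves it by at most $\delta\rho s$. The result has the entropy of the cell plus $\log L'$. Lemma B.1, applied with $\rho s$, therefore gives

$$H(C')\ge H(\lfloor C'/L'\rfloor)+NJ\big(\log L'-\omega(\delta)-o(1)\big).$$

To compare the two rounded arrays, construct both from the same weights $W$. Let $\Delta_a=\lfloor C_a^0/L\rfloor-\lfloor C_a'/L'\rfloor$. Given $\mathcal G$, its mean size is $O((1+\bar q_a)/\delta)$. Uniformly for $\bar q_a\le D$, both of its terms equal $\lfloor(BW)_a/\delta\rfloor$ with probability $1-o(1)$. By (B.1) and (B.2), $\sum_aH(\Delta_a)=o(J)$.

Hence $H(C^0)-H(C')\le NJ(\log(1/\rho)+\omega(\delta))+o(J)$. Let $\delta\to0$. $\square$

The matching lower bound concerns the continuous model, in which the weights are independent and $Y=BW$ is observed.

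**Lemma B.3.** *Let $\theta=\theta_\infty$. There is a function $\chi$ with $\chi(0+)=0$ such that, for every fixed graph and all $t,D,\delta$,*

$$\sum_vI(R_v;Y_v^t)\ge\beta|\mathcal A_D|\Big(1-\chi(\delta)-\frac D{\delta\sqrt{t+1}}-\frac{\beta(D+\theta)}{2\delta^2}\Big).$$

*Proof.* For $a\in\mathcal A_D$, let $\tilde Y_a=Y_a+\delta\zeta_a$, with independent standard normal $\zeta_a$. Let $\tilde Y_v^u$ list those within distance $2u+1$ of $v$, and put $\hat\zeta^u_{a,v}=\mathbb E[\zeta_a\mid\tilde Y_v^u]$. Let $A(v)$ be the set of counters in $\mathcal A_D$ to which $W_v$ contributes. A bar over $W$ or $Y$ denotes centering.

Fix $u\le t$ and $v$ with $A(v)$ nonempty. Let $p$ be the density of $\tilde Y=\tilde Y_v^u$, and put $w=\beta\bar W_v\mathbf 1_{A(v)}$. Given $R_v$, the vector $\tilde Y$ is distributed as a translate of $\tilde Y-w$.

Since $p$ is a Gaussian mixture, $\log p(y)+|y|^2/(2\delta^2)$ is convex, and $\partial_a\log p(\tilde Y)=-\hat\zeta^u_{a,v}/\delta$ (Tweedie's formula). Data processing, Gibbs' inequality and this convexity give

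$$\begin{aligned}I(R_v;Y_v^t)&\ge\mathsf h(\tilde Y)-\mathsf h(\tilde Y-w)\ \ge\ \mathbb E\big[\log p(\tilde Y-w)-\log p(\tilde Y)\big]\\&\ge\sum_{a\in A(v)}\Big(\frac\beta\delta\,\mathbb E[\bar W_v\hat\zeta^u_{a,v}]-\frac{\beta^2}{2\delta^2}\operatorname{Var}W_v\Big).\end{aligned}$$

Sum over $v$, average over $u=0,\dots,t$, and group the terms by $a$. The variances at $a$ sum to $\operatorname{Var}Y_a\le D+\theta$.

Next replace $\hat\zeta^u_{a,v}$ by $\hat\zeta_a^u:=\hat\zeta^u_{a,a}$. For $i\in\partial a$, the list $\tilde Y_i^u$ contains $\tilde Y_a^u$ and is contained in $\tilde Y_a^{u+1}$. Therefore

$$\|\hat\zeta^u_{a,i}-\hat\zeta_a^u\|_{L^2}\le\|\hat\zeta_a^{u+1}-\hat\zeta_a^u\|_{L^2}.$$

The squared norms of these martingale increments sum to at most 1, so the average norm is at most $(t+1)^{-1/2}$. Also $\sum_{i\in\partial a}\|\bar W_i\|_{L^2}\le D$. The replacement thus costs at most $\beta D/(\delta\sqrt{t+1})$ for each counter.

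After the replacement, the main terms at $a$ add up to $(\beta/\delta)\mathbb E[\bar Y_a\hat\zeta_a^u]$. The variable $\bar Y_a+\delta\zeta_a$ is a function of $\tilde Y_a^u$, so

$$\delta^{-1}\mathbb E[\bar Y_a\hat\zeta_a^u]=\delta^{-1}\mathbb E[(\bar Y_a+\delta\zeta_a)\zeta_a]-\mathbb E[\zeta_a\hat\zeta_a^u]=1-\mathbb E[(\hat\zeta_a^u)^2].$$

The list $\tilde Y_a^u$ is a function of $W_a+\delta\zeta_a$ and of variables independent of $(W_a,\zeta_a)$. Hence

$$\mathbb E[(\hat\zeta_a^u)^2]\le\chi(\delta):=\mathbb E\big[\mathbb E[\zeta\mid Z_\theta+\delta\zeta]^2\big].$$

Because $Z_\theta$ has a density, $(\zeta,Z_\theta+\delta\zeta)$ converges in total variation to the independent pair $(\zeta,Z_\theta)$ as $\delta\to0$. Truncating $\zeta$ then shows that $\chi(\delta)\to0$. $\square$

**Lemma B.4.** *In the true model,*

$$\limsup_J\frac1{\beta J}\sum_iI(R_i;\mathcal O\mid C_i^t)\longrightarrow0\qquad\text{as }t\to\infty\text{ and }\beta\to0 .$$

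*Proof.* For each fixed labelled ball, the product-model pair $(V_v^0,(C^0)_v^t)/s$ converges weakly to $(R_v,Y_v^t)$. The true pair differs from it with probability at most the sum of $p_{v'}$ over the ball, which is $o(1)$ on average over $v$ and $\mathcal G$.

Mutual information is weakly lower semicontinuous. Also $I(R_v;Y_v^t)\le I(R_v;W_v)=\log(1/\rho)$ in the continuous model. Tightness of the labelled balls therefore gives

$$\sum_vI(V_v;C_v^t)\ge\sum_vI(R_v;Y_v^t)-o(J),$$

with the right side computed in the continuous model.

For every $v$, data processing gives

$$0\le I(R_v;\mathcal O\mid C_v^t)\le I(V_v;\mathcal O)-I(V_v;C_v^t).$$

Sum over $v$, apply Lemmas B.2 and B.3, and divide by $\beta NJ$. As $t\to\infty$ and $\beta\to0$, the upper limit is at most $\chi(\delta)+\limsup_J\Pr(\bar q_a>D)$. Let $\delta\to0$ and $D\to\infty$, using (B.1). $\square$

## C Proof of Proposition 2

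Call a nonnegative quantity *negligible* if its upper limit along the sequence of instances tends to zero as $t\to\infty$. Put

$$e_i^t(S)=\mathbb E\|\mathcal L(\eta_i\mid C,S)-\mathcal L(\eta_i\mid C_i^t)\|.$$

**Lemma C.1.** *The quantity $J^{-1}\sum_ie_i^t(S)$ is negligible.*

*Proof.* *Step 1: functions of the weights.* Fix a multiplicity $q$, put $\gamma=q-\sigma$, and consider the tokens with $q_i=q$. For bounded $\phi$ define

$$\Delta_i(\phi)=\mathbb E\big|\mathbb E[\phi(W_i)\mid\mathcal O]-\mathbb E[\phi(W_i)\mid C_i^t]\big| .$$

For bounded $\psi$ with $\psi(0)=0$, let $\psi_\beta(w)=\beta^{-1}\mathbb E[\psi(R)\mid W=w]$. Here $R$ is compound Poisson, with Lévy density $\gamma(e^{-u}-e^{-u/\rho})/u$ of total mass $\gamma\log(1/\rho)$. In particular, $\mathbb E\psi(R_i)^2=O(\beta+p_i)$.

Any two laws satisfy

$$|\pi\psi-\pi'\psi|^2\le2\,\mathrm{KL}(\pi\,|\,\pi')\,(\pi\psi^2+\pi'\psi^2),$$

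by Cauchy–Schwarz and the bound $\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\le\mathrm{KL}(\pi\,|\,\pi')$. Apply this to the two conditional laws of $R_i$ to get

$$\Delta_i(\psi_\beta)\le2\beta^{-1}\sqrt{I(R_i;\mathcal O\mid C_i^t)\ \mathbb E\psi(R_i)^2}.$$

By Lemma B.4 and Cauchy–Schwarz, $\limsup_JJ^{-1}\sum_{i:q_i=q}\Delta_i(\psi_\beta)\to0$ as $t\to\infty$ and $\beta\to0$.

As $\beta\to0$, the measure $\beta^{-1}\mathcal L(R)$ restricted to $(0,\infty)$ converges in total variation to $\gamma e^{-u}du$. Likewise $\mathcal L(\rho W')$ converges to $\mathcal L(W)$. Hence, in $L^1(\mathrm{Gamma}(\gamma))$,

$$\psi_\beta(w)\longrightarrow\psi_0(w):=\gamma\int_0^w\psi(u)(1-u/w)^{\gamma-1}du .$$

The functions $\psi_0$ form a dense subspace of this $L^1$ space. Indeed, truncations of $\psi(u)=u^j\mathbf 1_{u>0}$ show that its closure contains $w^{j+1}$ for all $j\ge0$. If a bounded $\phi$ annihilates these powers, the signed measure $\phi(w)w^\gamma e^{-w}dw$ has exponential tails and zero moments, so it vanishes.

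For bounded $\phi$ we have $\Delta_i(\phi)\le\Delta_i(\psi_\beta)+2\|\phi-\psi_\beta\|_{L^1}+O(p_i/\beta)$. Choose $\psi_0$ close to $\phi$. Then take limits in $J$, $t$ and $\beta$, in that order. This shows that $J^{-1}\sum_{i:q_i=q}\Delta_i(\phi)$ is negligible.

*Step 2: rounded counts.* Fix $D$ and $\delta$, let $L=\lfloor\delta s\rfloor$, and write $[\eta_i]=\lfloor\eta_i/L\rfloor$. For $q_i\le D$, we have $[\eta_i]=\lfloor W_i/\delta\rfloor$ except with probability $p_i+o(1)$. Apply Step 1 to the indicators of finitely many intervals $[j\delta,(j+1)\delta)$ carrying almost all the mass. It follows that

$$\frac1J\sum_{i:q_i\le D}\mathbb E\|\mathcal L([\eta_i]\mid\mathcal O)-\mathcal L([\eta_i]\mid C_i^t)\|\quad\text{is negligible.}\tag{C.1}$$

*Step 3: exact counts.* Let $\mathcal I$ be the set of tokens all of whose counters lie in $\mathcal A_D$. Since $(\eta,C)$ determines $U$,

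$$\sum_{i\in\mathcal I}H(\eta_i\mid[\eta_i],\mathcal O)\ge H(U)-H([\eta_{\mathcal I}],\eta_{\mathcal I^c},C)-H(S).$$

By the transfer rule, we may evaluate the first two entropies on the right in the product model, at a cost of $o(J)$.

Given $([\eta_{\mathcal I}],\eta_{\mathcal I^c})$, observing $c_a$ is equivalent to observing $z_a+\sum_{i\in\partial a\cap\mathcal I}(\eta_i\bmod L)$. This differs from $z_a$ by at most $D\delta s$. By Lemma B.1, its entropy in the product model is at most $H(U_a^0)+\omega(D\delta)+o(1)$. The same lemma gives $H([U_i^0])+\log L\le H(U_i^0)+\omega(\delta)+o(1)$ for $i\in\mathcal I$.

Subadditivity and $H(U^0)=\sum_vH(U_v^0)$ now yield, for each fixed graph,

$$\sum_{i\in\mathcal I}\big(\log L-H(\eta_i\mid[\eta_i],\mathcal O)\big)\le O(J)\,\omega(D\delta)+o(J).$$

Each summand is the mean relative entropy between the posterior of $\eta_i$ and the law obtained by spreading its mass uniformly within cells of length $L$. The summand only decreases when $\mathcal O$ is replaced by $C_i^t$. By Pinsker's inequality, both posteriors are on average within $O(\sqrt{\omega(D\delta)})+o(1)$ of their spread versions. The distance between the two spread versions is the distance in (C.1).

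Let $t\to\infty$, then $\delta\to0$, then $D\to\infty$. The expected fraction of tokens outside $\mathcal I$ tends to zero by (3) and (B.1). $\square$

An average over tokens says nothing about a particular heavy hitter. The next lemma removes the average.

**Lemma C.2.** *For any choice of a token $i$ and a set $F$ of fewer than $r$ other tokens in each instance, $e_i^t(\eta_F)$ is negligible.*

*Proof.* *Step 1: splitting the counts.* Independently for each $j$, write $\eta_j=\eta_j'+\eta_j''$ with $\eta_j'\sim\mathrm{BetaBin}(\eta_j;1-\sigma,q_j-1)$. If $q_j=1$, take $\eta_j''=0$. The split counts and the hidden total are again Dirichlet-multinomial, and all the $\eta_j'$ have the same parameter. In the product model, the two parts are independent negative binomials of shapes $1-\sigma$ and $q_j-1$.

Let $\Phi_j$ be the product-model conditional law of $\eta_j'$ given $(C_j^t,\eta_j'')$. It depends only on the labelled ball around $j$ and on the counters there after $\eta_j''$ has been subtracted from those in $\partial j$. It does not involve $q_j$.

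Take $S=(\eta_F,\eta_i'')$. By Lemma C.1, Proposition 1 and (T2), on average over $j$ the law $\mathcal L(\eta_j\mid C,S)$ is at negligible mean distance from the product-model posterior given $C_j^t$. Both models generate $\eta_j''$ from $\eta_j$ by the same kernel. A second use of (T2) shows that

$$\mathbb E\|\mathcal L(\eta_j'\mid C,S,\eta_j'')-\Phi_j\|\tag{C.2}$$

is negligible on average over $j\notin F\cup\{i\}$.

Now exchange the hash values of tokens $i$ and $j$, and exchange $\eta_i'$ with $\eta_j'$. This preserves the joint law. It leaves $\eta_F,\eta_i'',\eta_j''$ unchanged, and also the sketch with the contributions of $\eta_i''$ and $\eta_j''$ subtracted. It exchanges $\Phi_i$ and $\Phi_j$ unless the two tokens are within distance $2t+2$, which has probability $O(1/J)$.

So $\mathbb E\|\mathcal L(\eta_i'\mid C,S,\eta_j'')-\Phi_i\|$ equals (C.2) up to $O(1/J)$. Average over $j$ and apply (T1) twice. We conclude that

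$$\Delta:=\mathbb E\|\mathcal L(\eta_i\mid C,\eta_F,\eta_i'')-\mathcal L(\eta_i\mid C_i^t,\eta_i'')\|\quad\text{is negligible.}$$

*Step 2: removing $\eta_i''$.* Let $\pi=\mathcal L(\eta_i\mid C,\eta_F)$ and $\pi'=\mathcal L(\eta_i\mid C_i^t)$. Almost surely $\pi\ll\pi'$, so we may put $\varrho=d\pi/d\pi'$. Define

$$\mathsf k(x,y)=\Pr(\eta_i''=y\mid\eta_i=x),\qquad \mathsf o(x,x')=\sum_y\min\{\mathsf k(x,y),\mathsf k(x',y)\},$$

and let $\phi=d(\pi\mathsf k)/d(\pi'\mathsf k)$. Bayes' rule gives

$$2\Delta=\mathbb E\sum_{x,y}\pi'(x)\mathsf k(x,y)|\varrho(x)-\phi(y)|.$$

By the triangle inequality,

$$\mathbb E\sum_{x,x'}\pi'(x)\pi'(x')\,\mathsf o(x,x')\,|\varrho(x)-\varrho(x')|\le4\Delta .$$

We also have $2\|\pi-\pi'\|\le\sum_{x,x'}\pi'(x)\pi'(x')|\varrho(x)-\varrho(x')|$. Draw $\tilde\eta$ from $\pi'$ with fresh randomness, and split this last sum according to whether $\mathsf o\ge\delta$. For every $\delta>0$ we get

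$$e_i^t(\eta_F)\le2\Delta/\delta+\Pr\big(\mathsf o(\eta_i,\tilde\eta)<\delta\big).\tag{C.3}$$

It remains to bound the overlap $\mathsf o$ from below. Let $u\ge1$ and $\mathsf k(x,y)>0$, and put $k=x-y$. The beta-binomial formula gives

$$\frac{\mathsf k(x+u,y)}{\mathsf k(x,y)}=\prod_{l=0}^{u-1}\frac{k+l+1-\sigma}{k+l+1}\cdot\frac{x+l+1}{x+l+q_i-\sigma}\ge\frac k{k+u}\,e^{-uq_i/(x+1)}.$$

Hence

$$\mathsf o(x,x+u)\ge e^{-uq_i/(x+1)}\ \mathbb E\Big[\frac{\eta_i'}{\eta_i'+u}\,\Big|\,\eta_i=x\Big].\tag{C.4}$$

The pairs $(\eta_i,C_i^t)$ and $(\tilde\eta,C_i^t)$ have the same law. For $a\in\partial i$, the nonnegative variable $c_a-\eta_i$ has mean at most $s(\theta+\bar q_a-q_i)$ given $\mathcal G$. By (B.1), applied to the other tokens, $|\eta_i-\tilde\eta|/s$ is therefore bounded in probability, uniformly in $t$.

The variables $\eta_i$ and $\eta_i'$ are mixed binomials. Their conditional means are $(1+o_P(1))s$ times gamma variables of shapes $q_i-\sigma$ and $1-\sigma$. Since $s\to\infty$, the ratios $sq_i/\eta_i$, $sq_i/\tilde\eta$ and $s/\eta_i'$ are also bounded in probability.

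By (C.4), the upper limit of the last term of (C.3) tends to zero as $\delta\to0$, uniformly in $t$. This proves the lemma. $\square$

**Proof of Proposition 2.** Suppose the statement fails. Then there is a sequence of regular instances, tokens, sets $F$ and depths $t'$, with $t',J,s\to\infty$ and $e_i^{t'}(\eta_F)>\epsilon$. Pass to a subsequence on which $\theta$ converges. By (T1) and the triangle inequality, $e_i^{t'}\le2e_i^t$ whenever $t\le t'$. So $\liminf e_i^t(\eta_F)\ge\epsilon/2$ for every fixed $t$, which contradicts Lemma C.2. $\square$

## D Small batches and point estimates

**Proof of Corollary 1.** Fix a small $\lambda_0>0$ and let $Q'=\lceil\lambda_0J\rceil$. For $Q'\le Q\le\lambda J$, the instance is regular with probability $1-o(1)$, for a constant $\kappa$ depending on $\lambda_0$. Theorem 1 covers these batches.

For $Q<Q'$, extend the batch to $Q'$ queries. The probability that another query shares a counter with $y_1$ is at most $Q'(1/(1+\alpha)+N/J)=O(\lambda_0)$. Outside this event, the answers for both batches are given by (5), with their respective $f_1$ and $s$.

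For $k<M/2$, the ratio of the two unnormalized weights changes by a factor $1+O(Q'/M)$ when $k$ increases by one. Both answers are supported on $[0,c_a]$ for $a\in\partial1$, and $\mathbb Ec_a=O(M/J)$. Their mean distance is therefore $O(\lambda_0)+o(1)$.

So the answer for the small batch approximates the posterior given the extended batch, with this additional error. By (T1), it approximates the posterior given the small batch at least as well. Let $\lambda_0\to0$. $\square$

**Proof of Proposition 3.** *Part 1.* We have $K/J\to\theta\log\Lambda=N-2$ in probability. The ball around token 1 converges to a tree in which each counter has $\mathrm{Poisson}(N-2)$ child tokens, with i.i.d. multiplicities of finite mean. By the proof of Lemma 1, the counters divided by $s$ converge to $Y=BW$.

Estimate the weight of each boundary token by its multiplicity. Estimate every other weight by averaging, over $N-1$ child counters $a$, the value $Y_a-\theta$ minus the estimates for the children of $a$. Given the tree, the errors are centered and independent across branches. The mean squared error at successive levels therefore satisfies

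$$e_{u+1}=\frac{\theta+(N-2)e_u}{N-1},$$

and converges to $\theta$. By Chebyshev's inequality, for large $t$ the error is less than $5\sqrt\theta$ with probability at least $0.95$. By Lemma 1, a most probable interval under $\hat p_1^{\,t}$ does at least as well, up to $o(1)$.

*Part 2.* By the proof of Lemma 1 and Stirling's formula for $f_1$, we may work in the product model, at a cost of $o(1)$. There, $\eta_1$ and the $N$ differences $c_a-\eta_1$ are independent negative binomials of shapes $q_1$ and $\theta+\bar q_a-q_1$.

As $J\to\infty$, the beta-binomial counts $q_1-1$ and $\bar q_a-q_1$ converge to mixed Poisson variables. Their random means are $\Lambda-1$ times a $\mathrm{Gamma}(1)$ and a $\mathrm{Gamma}(\theta)$ variable, respectively. A $\mathrm{Gamma}(\theta)$ variable is below $N^{-2/\theta}$ with probability $O(N^{-2})$. So all $N+1$ shapes exceed $\Lambda N^{-2/\theta}/4$ with limiting probability tending to one as $N\to\infty$.

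A negative binomial of shape $\gamma\ge1$ is unimodal, with largest mass at most $1/(s\sqrt\gamma)$. Shifting it by $u$ therefore moves its law by at most $u/(s\sqrt\gamma)$. Take $u=\lceil2\sqrt\Lambda\,N^{-2-1/\theta}s\rceil$. Increase $\eta_1$ by $u$ and decrease each difference by $u$. This leaves the $N$ counters unchanged and moves the joint law by $O(1/N)$.

No estimate is at distance less than $u/2$ from both $\eta_1$ and $\eta_1+u$. So the probability of an error less than $u/2$ is at most $1/2$ plus a term that vanishes as $J\to\infty$ and then $N\to\infty$. $\square$
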